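# Choosing the Delay of Fixed-Order SISO Dead-Time Systems: NP-Hardness of the Non-imaginary Axis Case and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the delay of a closed-loop single-input-single-output (SISO) dead-time system so that all characteristic roots lie to the left of a given vertical line. The plant is strictly proper, has rational coefficients, and is of fixed order. When the line is the imaginary axis, we decide whether such a delay exists, find one, and count the stable delay intervals in time polynomial in the bit length of the data. For every rational line in the open left half-plane, the decision problem is NP-hard already for plants of order seven. The same construction shows that stabilization by a delayed proportional controller with positive gain is NP-hard for plants of order thirteen. For every fixed order we also give an algorithm which, if some delay is stabilizing, returns a delay attaining at least $1-\eta$ times the optimal decay rate. Its running time is linear in $1/\eta$ and polynomial in the bit length.

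## 1. Introduction

The stabilizing values of a single delay are classically found by following the characteristic roots across the imaginary axis (Cooke and van den Driessche 1986; Walton and Marshall 1987; Olgac and Sipahi 2002; Li, Niculescu and Çela 2015). There are finitely many crossing frequencies, and the critical delays of each one form an arithmetic progression.

A settling time requirement replaces the axis by a *relative stability boundary* $\Re(s)=\sigma_0<0$. Shifting this line to the axis produces delay-dependent coefficients, as in Beretta and Kuang (2002), and the progressions disappear. Gumussoy (2012) computed the crossings of such a line for SISO dead-time systems and obtained the relatively stable delay intervals over all positive delays. Gumussoy, Bouzidi and Quadrat (2026) extended the crossing analysis to retarded systems with commensurate delays. Root continuation (Gumussoy and Michiels 2012) and local minimization of the spectral abscissa (Kungurtsev, Michiels and Diehl 2014) are also available.

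The crossing methods visit the critical delays one after another. Even for a second-order plant, their number can be exponential in the length of the data (Section 5). This leaves open whether a good delay can be found efficiently. It also leaves open whether the extra difficulty of the case $\sigma_0<0$, pointed out by Gumussoy (2012), belongs to the problem or only to the methods.

The known hardness results do not settle these questions. Those of Toker and Özbay (1996) use a growing number of delays. Those for static output feedback (Löfberg 2026; Ahmadi et al. 2026; Liu 2026) use a growing number of states and gains. Here there is one parameter and the order is fixed.

We answer both questions for strictly proper plants with rational coefficients.

1. On the imaginary axis, the existence of a suitable delay is decidable in polynomial time for every fixed order (Theorem 4.1).
2. For every rational $\sigma_0<0$ it is NP-hard at order seven, even for loops that are stable for all delays (Theorem 4.4). Ordinary stabilization becomes NP-hard at order thirteen when a positive gain is tuned together with the delay (Theorem 4.5).
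3. For every fixed order, a positive optimal decay rate can be approximated within a factor $1-\eta$ in time linear in $1/\eta$ and polynomial in the bit length (Theorem 4.7 and Corollary 4.8). At order seven, $1/\eta$ cannot be replaced by a power of $\log(1/\eta)$ unless P = NP.

To our knowledge, the second result is the first hardness theorem for one constant delay and bounded order. The third rests on a bound for the gain sensitivity of the roots of a stable loop, with constants depending only on the order (Theorem 3.4).

Section 2 states the problems. Section 3 counts the unstable roots and bounds the root sensitivities. The main theorems are proved in Section 4, and Sections 5 and 6 contain examples and open questions.

**Notation:**

- $\Re(u)$, $\bar u$: real part and conjugate of $u$, with $j^2=-1$.
- $\lfloor u\rfloor$, $\{u\}$: integer and fractional parts of a real number $u$.
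- $L$: total bit length of the rational input data.
- $C$: a computable positive constant depending only on the plant order $n$.
- $\mathrm{poly}$: a computable polynomial in $L$, depending only on $n$.

The last two may change from one occurrence to the next.

## 2. Problem Formulation

The plant is $G=N/D$, where $N\ne0$ and $D$ are coprime polynomials with rational coefficients, $D$ is monic and $\deg N<\deg D=n$. The closed-loop system is $(1+G(s)e^{-hs})^{-1}$. We insert an auxiliary gain $e^g$, $g\in\mathbb R$, and write
$$f(s,h,g)=D(s)+N(s)e^{g-hs}.$$
The zeros of $f(\cdot,h,g)$ are the *characteristic roots*. They are neither poles nor zeros of $G$, and they satisfy
$$|G(s)|=e^{h\Re(s)-g}. \tag{1}$$
Their largest real part $\alpha(h,g)$ is continuous in $(h,g)$ (Michiels and Niculescu 2014). We put $\alpha(h)=\alpha(h,0)$ and define the *optimal decay rate* $\beta^*=\sup_{h>0}(-\alpha(h))$.

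The two problems of this paper are:

1. Given a rational $\sigma_0\le0$, decide whether $\alpha(h)<\sigma_0$ for some $h>0$, and find such a delay.
2. Given a rational $\eta\in(0,1/2]$, find a delay with $-\alpha(h)\ge(1-\eta)\beta^*$ whenever $\beta^*>0$.

The inequality $\alpha(h,g)<\sigma$ says that the loop with delay $h$ and plant
$$e^{g-\sigma h}G(s+\sigma) \tag{2}$$
is stable. Thus moving the boundary off the axis ties the loop gain to the delay.

Running times are measured in bit operations. We use the standard facts that an algebraic number of bounded degree and height at most $2^{\rm poly}$ can be approximated and tested for zero in polynomial time, and that its modulus is either zero or between $2^{-\rm poly}$ and $2^{\rm poly}$ (Basu, Pollack and Roy 2006).

## 3. Number and Sensitivity of the Characteristic Roots

### 3.1 Computation of the Number of Unstable Roots

Let $\omega_1<\dots<\omega_q$, $q\le n$, be the positive zeros of $E(\omega)=|N(j\omega)|^2-|D(j\omega)|^2$. Define $\theta_i\in(-\pi,\pi]$ and $\psi_i$ by
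$$-G(j\omega_i)=e^{j\theta_i},\qquad \psi_i(h)=\frac{\omega_ih-\theta_i}{2\pi}.$$
Put $\mathcal{CD}_i=1$ if $E$ changes from positive to negative at $\omega_i$, $\mathcal{CD}_i=-1$ for the opposite change, and $\mathcal{CD}_i=0$ otherwise.

The next formula is classical (Olgac and Sipahi 2002; Li, Niculescu and Çela 2015). We give a proof that covers the degenerate cases and computes the constant.

**Lemma 3.1.** *Let $g=0$ and $N(0)+D(0)\ne0$. There is a root on the imaginary axis if and only if some $\psi_i(h)$ is an integer. Otherwise the number of roots in the right half-plane is*
$$\nu+2\sum_{i=1}^q\mathcal{CD}_i\lfloor\psi_i(h)\rfloor, \tag{3}$$
*where the integer $\nu$ is independent of $h$ and $|\nu|\le C$. This also holds for plants with real coefficients. For rational coefficients, $\nu$ is computable in polynomial time.*

*Proof.* The first assertion follows from (1) and $1+G(j\omega_i)e^{-j\omega_ih}=1-e^{-2\pi j\psi_i}$.

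Choose $\rho_0$ with $|G(s)|<1/3$ for $|s|\ge\rho_0$. Let $\Gamma$ run from $0$ to $j\rho_0$ along the axis and then to $\rho_0$ along the quarter circle. By symmetry, the required number is $-1/\pi$ times the change of $\arg f$ along $\Gamma$.

The points $j\omega_i$ cut $\Gamma$ into pieces. On the pieces where $|G|<1$ and $|G|>1$, respectively, write
$$f=D\,(1+Ge^{-hs}),\qquad f=Ne^{-hs}(1+e^{hs}/G).$$
In both cases the polynomial factor does not vanish on the closed piece, and the last factor has positive real part. The argument of the last factor is zero at the ends of $\Gamma$. At $j\omega_i$ it equals $A_i=\pi/2-\pi\{\psi_i\}$ in the first case and $-A_i$ in the second.

Hence the non-polynomial factors change the argument by
$$-\sum_i\mathcal{CD}_i(\omega_ih+2A_i)=-\sum_i\mathcal{CD}_i\big(2\pi\lfloor\psi_i\rfloor+\theta_i+\pi\big).$$
This gives (3) with $\pi\nu=\sum_i\mathcal{CD}_i(\theta_i+\pi)-V$, where $V$ is the total change of argument of the polynomial factors.

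The number $V$ is a sum of at most $C$ bounded angles, one for each piece and each zero of its polynomial. For rational data take a rational $\rho_0\le2^{\rm poly}$. Each such zero is then at distance at least $2^{-\rm poly}$ from its piece. So $\nu$ can be evaluated with error less than $1/2$ in polynomial time. ∎

**Corollary 3.2.**

*(a) Let $\mu$ be the length of the set $\{\omega>0:|G(j\omega)|>1\}$. If $\alpha(h)<0$, then $\mu h\le C$. This also holds for real coefficients.*

*(b) Let a rational $\delta>0$ be part of the data. There is a rational $h_{\max}=\mathrm{poly}/\delta$ such that $\alpha(h)<-\delta$ implies $h<h_{\max}$.*

*Proof.* Since $\mu=\sum_i\mathcal{CD}_i\omega_i$, the number (3) is at least $\mu h/\pi-C$. This proves (a).

On a subset of $[0,\delta]$ of length at least $\delta/2$, the point $-\delta+j\omega$ is at distance at least $\delta/(4n)$ from every zero of $N$. There $|G(-\delta+j\omega)|\ge2^{-\rm poly}$. If $\delta h\ge\mathrm{poly}$, the plant $e^{\delta h}G(s-\delta)$ therefore has $\mu\ge\delta/2$. By (a), its stability forces $\delta h\le C$. Now (b) follows from (2). ∎

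### 3.2 Sensitivity of the Roots to the Gain

Put
$$R(s)=\frac{G'(s)}{G(s)},\qquad H(s)=\frac{\ln|G(s)|}{\Re(s)}.$$
On a vertical line, $H$ is the delay function of Gumussoy (2012). When $g$ varies, a characteristic root moves according to
$$dg=(h-R(s))\,ds. \tag{4}$$
We therefore need a lower bound for $|h-R(s)|$. We obtain it from the inverse branches of $R$. Applying distortion theorems to inverse branches away from the critical values is an idea of Smale (1981).

The function $R$ has degree less than $2n$, and $sR(s)\to\deg N-n\ne0$ as $s\to\infty$. Hence, for every $t\in\mathbb C$, the function $R(s)-R(t-s)$ is not identically zero and has at most $4n$ zeros.

Let $Z_0$ consist of $0$ and the finite values of $R$ at the points where $R'(s)=0$ or $R(s)=R(-s)$. It has at most $C$ elements. For $h>0$ outside $Z_0$, put $r=\operatorname{dist}(h,Z_0)\le h$.

The disc $|\zeta-h|<r$ contains neither a critical value of $R$ nor $R(\infty)$. So all solutions of $R(s)=\zeta$ over this disc are given by univalent analytic branches $s=S(\zeta)$. For each branch define
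$$\tau(\zeta)=\tfrac12\Big(S(\zeta)+\overline{S(\bar\zeta)}\Big),\qquad v(\xi)=\xi\,\Re S(\xi)-\ln|G(S(\xi))|\quad(\xi\ \text{real}).$$
If $\tau(\zeta)=t$, then $s=S(\zeta)$ satisfies $R(s)=\zeta=R(2t-s)$. Thus the analytic function $\tau$ takes each value at most $4n$ times. By the definition of $Z_0$, it does not vanish. For real $\xi$ we have
$$\tau(\xi)=\Re S(\xi)=v'(\xi),\qquad \frac{v(\xi)}{\tau(\xi)}=\xi-H(S(\xi)). \tag{5}$$
Finally, let
$$d(h)=\min\Big\{r,\ \min_{R(s)=h}|h-H(s)|\Big\},$$
and put $d(h)=0$ for $h\in Z_0$.

**Lemma 3.3.** *For every branch,*
$$\left|\frac{S''(\zeta)}{S'(\zeta)}\right|\le\frac Cr,\qquad\left|\frac{\tau'(\zeta)}{\tau(\zeta)}\right|\le\frac Cr\qquad(|\zeta-h|\le r/2). \tag{6}$$
*Moreover, there is a set $Z\subset\mathbb C$ of at most $C$ points such that*
$$C^{-1}\operatorname{dist}(h,Z)\le d(h)\le C\operatorname{dist}(h,Z)\qquad(h>0). \tag{7}$$

*Proof.* The first bound in (6) is Bieberbach's inequality on the disc of radius $r/2$ about $\zeta$. The range of $\log\tau$ contains no disc of radius greater than $4\pi n$, since otherwise $\tau$ would take some value $4n+1$ times. Bloch's theorem gives the second bound.

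Let $Z$ be the union of $Z_0$ and the positive zeros of $d$. The branches continue along each of the at most $C$ intervals of $(0,\infty)\setminus Z_0$. By (5), each $v$ is strictly monotonic there and so has at most one zero. Hence $|Z|\le C$.

By (6), $|\tau|$ varies by at most a factor $C$ on $|\xi-h|\le r/2$. If $v$ vanishes at such a point $\xi$, then $|v(h)/\tau(h)|\le C|h-\xi|$. This gives the upper bound in (7) when $\operatorname{dist}(h,Z)<r/2$. Otherwise it follows from $d(h)\le r$.

Conversely, if $|v(h)/\tau(h)|$ is below a sufficiently small constant multiple of $r$, then $v$ has a zero within $C|v(h)/\tau(h)|$ of $h$. If this happens for no branch, then $d(h)\ge r/C$. In both cases the lower bound follows. ∎

**Theorem 3.4.** *There is a computable $c_0>0$, depending only on $n$, with the following property. If $h>0$, $\alpha(h,g)\le0$ and $|g|\le c_0\,d(h)\,|\alpha(h,g)|$, then every characteristic root $s$ satisfies*
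$$|h-R(s)|\ge c_0\,d(h).$$

In particular, for $g=0$ every root of a stable loop has gain sensitivity at most $C/\operatorname{dist}(h,Z)$.

*Proof.* Fix a small absolute constant $\vartheta>0$. All $O(\cdot)$ terms in this proof have absolute constants.

Suppose that a root $s_1$ has $\zeta_1=R(s_1)$ with $\rho=|\zeta_1-h|<c_0d(h)$. Then $s_1=S(\zeta_1)$ for some branch $S$. Put $\tau_0=|\tau(h)|>0$ and $K=3/\vartheta$. We claim that
$$|\Re(s_1)|\le K\tau_0,\qquad|v(h)-g|\le K\rho\tau_0. \tag{8}$$
Since $|\alpha(h,g)|\le|\Re(s_1)|$, the claim gives $|v(h)|\le2Kc_0d(h)\tau_0$. For $c_0<1/(2K)$ this contradicts $d(h)\le|v(h)|/\tau_0$, which holds by (5). So it suffices to prove (8).

Let $A=|S'(h)|$. By (6), we can choose $c_0$ so small that on the disc $|\zeta-h|\le2\rho$,
$$|S'(\zeta)-S'(h)|\le\vartheta A,\qquad\rho|\tau'(\zeta)|\le\vartheta\tau_0. \tag{9}$$
Define $W(\zeta)=hS(\zeta)-\log(-G(S(\zeta)))$ with any analytic logarithm. The point $S(\zeta)$ is a characteristic root exactly when $W(\zeta)\in g+2\pi j\mathbb Z$. Also $\Re W(h)=v(h)$ and $W'(\zeta)=(h-\zeta)S'(\zeta)$. Hence
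$$W(\zeta)-W(h)=-\tfrac12S'(h)(\zeta-h)^2(1+e(\zeta)),\qquad|e(\zeta)|\le\vartheta. \tag{10}$$

If $\vartheta A\rho\le\tau_0$, then $|\Re(s_1)|\le\tau_0+2A\rho$ and $|v(h)-g|\le A\rho^2$. These give (8).

Assume now that $\tau_0<\vartheta A\rho$. We first find a second root. On the circle $|\zeta+\zeta_1-2h|=6\vartheta\rho$ we have
$$|(\zeta-h)^2-(\zeta_1-h)^2|\ge6\vartheta\rho^2>|(\zeta-h)^2e(\zeta)-(\zeta_1-h)^2e(\zeta_1)|.$$
By (10) and Rouché's theorem, there is a point $\zeta_2$ inside this circle with $W(\zeta_2)=W(\zeta_1)$. Thus $s_2=S(\zeta_2)$ is also a characteristic root. Write $\zeta_i=h+x_i+jy_i$, so that $|x_1+x_2|,|y_1+y_2|\le6\vartheta\rho$.

We have $|\Re S'(h)|=|\tau'(h)|\le\vartheta^2A$. Therefore $jS'(\zeta)=B(1+O(\vartheta))$ on the disc, where $B$ is one of the real numbers $\pm A$. Integrating vertically from $h+x_i$ gives
$$\Re(s_i)=\tau(h+x_i)+By_i(1+O(\vartheta)). \tag{11}$$
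Both roots have $\Re(s_i)\le0$, so $By_i\le2\tau_0<2\vartheta A\rho$. Together with the bound on $y_1+y_2$, this gives $|y_i|\le8\vartheta\rho$. It follows that $|x_i|=\rho(1+O(\vartheta))$ and that $x_1,x_2$ have opposite signs.

Now integrate $W'$ from $h$ to $h+x_i$ and then vertically to $\zeta_i$. On the real segment $\Re W'(\xi)=(h-\xi)\tau'(\xi)$, so by (9) this segment contributes $O(\vartheta\rho\tau_0)$ to the real part. The vertical segment contributes $-x_iBy_i(1+O(\vartheta))$. Since $\Re W(\zeta_i)=g$,
$$\frac{v(h)-g}{x_i}=By_i(1+O(\vartheta))+O(\vartheta\tau_0)\le3\tau_0,\qquad i=1,2. \tag{12}$$
One of the two left-hand sides is non-negative, so $|v(h)-g|\le4\rho\tau_0$. Then (12) gives $|By_1|\le5\tau_0$, and (11) gives $|\Re(s_1)|\le7\tau_0$. This proves (8). ∎

The next corollary says how far the gain can move while the abscissa loses only a fraction of the margin.

**Corollary 3.5.** *Let $\sigma_0=-\delta<0$ and $\eta\in(0,1/2]$ be rational data, and put $\sigma_1=(1-\eta/2)\sigma_0$. There is $g_0=2^{-\rm poly}\le1$ with the following property. Let $0<h\le h_{\max}$, $\sigma\in\{\sigma_0,\sigma_1\}$ and*
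$$|g_1|,|g_2|\le\hat g(h):=\max\{c_0\eta\delta\,d(h)/5,\ g_0\}.$$
*Then $\alpha(h,g_1)\le\sigma$ implies $\alpha(h,g_2)<\sigma+\eta\delta/2$.*

*Proof.* Suppose not. Move $g$ from $g_1$ towards $g_2$ until $\alpha(h,g)$ first equals $\sigma+\eta\delta/2$. Up to that moment $\alpha(h,g)\le-\delta/2$.

Follow a rightmost root backwards in $g$. By (1), it stays bounded while $\Re(s)\ge\sigma$, and it must reach $\Re(s)=\sigma$. Its motion is analytic except at the finitely many points where $R(s)=h$. We obtain a path $\gamma$ across the strip $\sigma\le\Re(s)\le\sigma+\eta\delta/2$, and (4) gives
$$\int_\gamma|h-R(s)|\,|ds|\le2\hat g(h). \tag{13}$$

If $\hat g(h)=c_0\eta\delta\,d(h)/5$, then Theorem 3.4 applies along $\gamma$. The integral is at least $c_0\eta\delta\,d(h)/2$, which contradicts (13).

If $\hat g(h)=g_0\le1$, then (1) and $\delta h\le\mathrm{poly}$ confine $\gamma$ to a disc $|s|\le\rho_1=2^{\rm poly}$. Scaling $N$ does not change $R$, so take $N$ monic and write $h-R=Q/(ND)$. The two highest coefficients of $Q$ are $h$ and $hw+n-\deg N$, where $w$ is the second coefficient of $ND$. At least one of them has modulus at least $2^{-\rm poly}$.

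Remove the discs of radius $\varrho=\min\{1,\eta\delta/(16n)\}$ about the zeros $z_k$ of $Q$. A part of $\gamma$ of length at least $\eta\delta/4$ remains. On this part,
$$|s-z_k|\ge\frac{\varrho}{2\rho_1}\max\{1,|z_k|\}.$$
Every coefficient of $Q$ has modulus at most $2^{2n}h\prod_k\max\{1,|z_k|\}$. Hence $|Q(s)|\ge2^{-\rm poly}$ there, and the integral in (13) is at least $2^{-\rm poly}$. This bound does not depend on $g_0$. Taking $g_0$ below half of it gives the contradiction. ∎

## 4. Main Results

### 4.1 The Imaginary Axis Case

We use two published results.

- In fixed dimension, one can find an integer point of a rational polytope, or report that there is none (Lenstra 1983), and count its integer points (Barvinok 1994), in polynomial time.
- Let $a_1,a_2,a_3\ne0$ and $b_0,\dots,b_3$ be algebraic numbers of bounded degree and of height at most $X\ge4$. With principal logarithms, $\Lambda=b_0+\sum_ib_i\log a_i$ is either zero or satisfies $|\Lambda|>\exp(-(\ln X)^\kappa)$. Here $\kappa$ is computable from the degree bound. This is a weak form of Theorem 1 of Baker (1977).

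Baker's theorem plays a similar role for low-order linear recurrences in Ouaknine and Worrell (2014).

**Theorem 4.1.** *Fix $n$. Given a plant as in Section 2 and an interval $J=(h_-,h_+)\subset(0,\infty)$ with rational or infinite end points, one can decide in polynomial time whether $\alpha(h)<0$ for some $h\in J$. In polynomial time one can also find a rational delay of this kind and compute the number, possibly infinite, of stable delay intervals in $J$.*

*Proof.* If $N(0)+D(0)=0$, no delay is stabilizing. Otherwise Lemma 3.1 applies. The case $q=0$ is decided by $\nu$, so let $q\ge1$.

We first make $J$ bounded. If some $\mathcal{CD}_i\ne0$, then $\mu$ is a positive algebraic number, and Corollary 3.2(a) bounds all stabilizing delays by $2^{\rm poly}$. If all $\mathcal{CD}_i=0$, then either $\nu\ne0$ and no delay is stabilizing, or all non-critical delays are stabilizing. In the latter case an unbounded $J$ contains infinitely many stable intervals, and we search for a delay in $(h_-,h_-+1)$. Thus we may assume $h_+\le2^{\rm poly}$.

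For $k\in\mathbb Z^q$ let
$$I_k=J\cap\bigcap_{i=1}^q\Big(\frac{\theta_i+2\pi k_i}{\omega_i},\ \frac{\theta_i+2\pi(k_i+1)}{\omega_i}\Big).$$
By Lemma 3.1, the stable delay intervals are exactly the non-empty $I_k$ with
$$\nu+2\sum_i\mathcal{CD}_ik_i=0. \tag{14}$$
Their indices lie in a box $|k_i|\le2^{\rm poly}$.

The set $I_k$ is non-empty exactly when each of the $q+1$ right end points exceeds each of the $q+1$ left end points. These are inequalities $\Lambda(k)>0$ with $\Lambda$ affine in $k$. For integer $k$ in the box, $\Lambda(k)$ is a form of Baker's type in $\log(-1)=j\pi$ and at most two numbers $\log(-G(j\omega_i))=j\theta_i$. The degrees are bounded and the heights are at most $2^{\rm poly}$. Hence $\Lambda(k)=0$ or $|\Lambda(k)|\ge\ell$, where $\ell=2^{-\rm poly}$.

Round the coefficients to obtain rational affine functions $\tilde\Lambda$ with $|\tilde\Lambda-\Lambda|\le\ell/4$ on the box. At its integer points, $\Lambda>0$ is equivalent to $\tilde\Lambda\ge\ell/2$. The stable intervals are therefore in bijection with the integer points of a rational polytope of dimension at most $n$, and the algorithms of Lenstra and Barvinok apply.

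A non-empty $I_k$ has length at least $\ell$. We return a rational number within $\ell/4$ of its midpoint. ∎

### 4.2 NP-Hardness in the Non-imaginary Axis Case

Manders and Adleman (1978) proved that the solvability of a quadratic congruence with a bounded unknown is NP-complete. We use the following equivalent form. Given integers $a,b,Y$ with $1\le a,Y\le b$, decide whether there is an integer $y$ with
$$y^2+a\equiv0\pmod b,\qquad|y|\le Y. \tag{15}$$
Instances with bounded $b$ can be solved directly, so we take $b$ larger than a suitable absolute constant. All $O(\cdot)$ terms in this subsection have absolute constants.

Weak delayed feedback moves a resonant pole to the left or to the right according to the phase of the delay, as in Abdallah et al. (1993). On the line $\Re(s)=-1$, the displacement is proportional to $e^h\cos\Omega h$. Near a maximum of the cosine, this quantity is linear in $h$ and quadratic in the phase. We use one resonance to force the scaled phase to be an integer, and two more to impose a quadratic equation.

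Choose a rational $\varpi$ with $O(\log b)$ bits and $|\varpi-\pi|\le b^{-3}$. Put
$$M=b^3,\qquad\lambda=\frac{2\varpi^2}{M^2},\qquad\Omega=\frac{2\varpi}{\lambda b},\qquad\varepsilon=M^{-4},$$
and define the following parameters. The last two rows are needed only for Theorem 4.5.

| $i$ | $\Omega_i$ | $r_i$ | $\kappa_i$ |
|---|---|---|---|
| 0 | $0$ | $-1$ | $-1-\lambda(Y^2+a+\frac12)$ |
| 1 | $M\Omega$ | $1$ | $1$ |
| 2 | $\Omega$ | $1$ | $1+\lambda(a-\frac14)$ |
| 3 | $\Omega+1/M$ | $-1$ | $-1-\lambda(a+\frac14)$ |
| 4 | $1$ | $1-j$ | $1-\lambda/4$ |
| 5 | $1+1/M$ | $-1+j$ | $-1-\lambda/4$ |

Let $m_i(h,g)=\Re\big(r_ie^{g-j\Omega_ih}\big)-\kappa_i$.

**Lemma 4.2.**

*(a) If (15) is solvable, there is $h>0$ with $h=O(b^{-4})$, $\Omega_1h\in2\pi\mathbb Z$ and $m_i(h,h)\ge\lambda/8$ for $i=0,\dots,5$.*

*(b) If $h\ge0$, $|g-h|\le\lambda/2$ and $m_i(h,g)\ge-\lambda/8$ for $i=0,\dots,3$, then (15) is solvable.*

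*(c) If $0\le h\le1$ and $m_i(h,g)\ge-\lambda/8$ for $i=0,4,5$, then $|g-h|\le\lambda/2$.*

*Proof.* Write $\Omega h=2\pi(x+z/M)$ with $x\in\mathbb Z$ and real $|z|\le M/2$. Then
$$h/\lambda=(\pi/\varpi)\,b\,(x+z/M),\qquad m_1=e^g\cos2\pi z-1.$$
Suppose that $g,h=O(\lambda b^2)$. Then $g^2$, $h^2$ and $h/M$ are $O(\lambda/b)$, and Taylor's formula gives
$$\frac{m_0}\lambda=Y^2+a+\frac12-\frac g\lambda+O(b^{-1}),\qquad\frac{m_{4,5}}\lambda=\frac14\pm\frac{g-h}\lambda+O(b^{-1}). \tag{16}$$
If also $z=O(b)$, then $\cos(2\pi z/M)=1-\lambda z^2+O(\lambda/b)$, and so
$$\frac h\lambda=bx+O(b^{-1}),\qquad\frac{m_{2,3}}\lambda=\frac14\pm\Big(\frac g\lambda-z^2-a\Big)+O(b^{-1}). \tag{17}$$
The upper signs belong to $m_4$ and $m_2$.

(a) Let $y$ solve (15). Choose $h$ corresponding to $z=y$ and $x=(y^2+a)/b\ge1$, and take $g=h$. Then $h/\lambda=y^2+a+O(b^{-1})$, so $0<h=O(b^{-4})$. Moreover $\Omega_1h=2\pi(Mx+y)$ and $m_1=e^h-1\ge\lambda/2$. By (16) and (17), the other $m_i$ are at least $\lambda(1/4-O(b^{-1}))$.

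(b) The inequality for $m_0$ gives $g\le e^g-1\le O(\lambda b^2)$. Hence $g,h=O(\lambda b^2)$. The inequalities for $m_2$ and $m_1$ then show that $\cos(2\pi z/M)$ and $\cos2\pi z$ are at least $1-O(b^2/M^2)$. Therefore $z=O(b)$ and $z=y+O(b/M)$ for an integer $y$. In particular $z^2=y^2+O(b^{-1})$. By (17),
$$|g/\lambda-y^2-a|\le\tfrac38+O(b^{-1}),\qquad|g/\lambda-bx|\le\tfrac12+O(b^{-1}).$$
The integers $y^2+a$ and $bx$ differ by less than one, so they are equal. Adding the inequalities for $m_0$ and $m_2$ gives $y^2<Y^2+2$. Since $Y\ge1$, we get $|y|\le Y$.

(c) Again $g\le O(\lambda b^2)$. On $[0,1]$ we have $\cos h-\sin h\le e^{-h/2}$, so the inequality for $m_4$ gives $g-h/2\ge-\lambda$. Thus $g,h=O(\lambda b^2)$, and (16) gives $|g-h|\le\lambda(3/8+O(b^{-1}))$. ∎

For $\sigma\in\{-1,0\}$ and $l\in\{3,5\}$, put $p_i=\sigma+\varepsilon\kappa_i+j\Omega_i$ and
$$G_{\sigma,l}(s)=\frac{\varepsilon r_0}{s-p_0}+\sum_{i=1}^l\Big(\frac{\varepsilon r_i}{s-p_i}+\frac{\varepsilon\bar r_i}{s-\bar p_i}\Big).$$
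This strictly proper plant has order $2l+1$. Its coefficients are rational and computable in time polynomial in $\log b$. Its poles are at least $1/M$ apart.

**Lemma 4.3.** *Let $0\le i\le l$, and suppose that $G-G_{\sigma,l}$ is analytic and $O(\varepsilon)$ on the disc $|s-p_i|\le60\varepsilon$. If $0\le h\le1$ and $e^{g-\sigma h}\le3$, this disc contains exactly one characteristic root. Its real part is*
$$\sigma-\varepsilon\,m_i(h,g-\sigma h)+O(\varepsilon\lambda/M).$$

*Proof.* On the disc, $G(s)=\varepsilon r_i/(s-p_i)+O(\varepsilon M)$ and $s=\sigma+j\Omega_i+O(\varepsilon)$. Hence
$$(s-p_i)\big(1+G(s)e^{g-hs}\big)=s-p_i+\varepsilon r_ie^{g-\sigma h-j\Omega_ih}+O(\varepsilon^2M).$$
The exponential term has modulus less than $5\varepsilon$. Rouché's theorem gives exactly one zero, and the displayed formula locates it within $O(\varepsilon^2M)=O(\varepsilon\lambda/M)$. ∎

**Theorem 4.4.** *Fix a rational $\sigma_0<0$. For strictly proper plants of order seven with rational coefficients, it is NP-hard to decide whether $\alpha(h)<\sigma_0$ for some $h>0$. This remains true for stable plants with $\|G\|_\infty<1$, whose closed loops are stable for all delays.*

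*Proof.* By a change of time scale we may take $\sigma_0=-1$. Let $G=G_{-1,3}$. Its poles have real part $-1+O(\varepsilon)$, and $\|G\|_\infty=O(\varepsilon)$. We prove that
$$\begin{aligned}&\text{(15) solvable}&&\Longrightarrow\quad\alpha(h)<-1-b^{-18}\ \text{ for some }h>0,\\&\text{(15) not solvable}&&\Longrightarrow\quad\alpha(h)>-1+b^{-18}\ \text{ for all }h>0.\end{aligned} \tag{18}$$

First let $h\ge1$. At $s_0=-1+\varepsilon$ we have $G(s_0)=-1/2+O(b^{-4})$ and $e^{-hs_0}\ge e^{1-\varepsilon}$. So $1+G(s)e^{-hs}$ is negative at $s_0$. It is continuous on $[s_0,\infty)$ and tends to $1$ at infinity. Hence $\alpha(h)>-1+\varepsilon>-1+b^{-18}$.

Now let $0<h\le1$. By (1), a root with $\Re(s)\ge-2$ has $|G(s)|>1/8$. It therefore lies within $56\varepsilon$ of one of the seven poles. Lemma 4.3 and conjugate symmetry give
$$\alpha(h)=-1-\varepsilon\min_{0\le i\le3}m_i(h,h)+O(\varepsilon\lambda/M).$$
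If (15) is solvable, the minimum is at least $\lambda/8$ for some $h$, by Lemma 4.2(a). Otherwise it is below $-\lambda/8$ for every $h$, by Lemma 4.2(b). Since $\varepsilon\lambda/8>2b^{-18}$, (18) follows. ∎

**Remark.** The real pole serves only to bound the delay. When an upper bound on the delay is part of the input, as in the first problem of Gumussoy (2012), delete this pole and use the bound $\lambda(Y^2+a+1/2)$. The same proof then gives NP-hardness at order six.

By (2), the hardness comes from the relation $g=h$ between gain and delay. Rows 4 and 5 of the table enforce this relation when the gain is free.

**Theorem 4.5.** *For strictly proper plants of order thirteen with rational coefficients, it is NP-hard to decide whether the feedback $u(t)=-k\,y(t-h)$ is stabilizing for some $k>0$ and $h>0$.*

*Proof.* Write $k=e^g$, put $\Omega_c=M^3\Omega_1$, and take
$$G(s)=G_{0,5}(s)+\frac{20}{s-10-j\Omega_c}+\frac{20}{s-10+j\Omega_c}.$$
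The added terms are $O(\varepsilon)$ near each $p_i$, so Lemma 4.3 applies with $\sigma=0$.

Suppose that (15) is not solvable. We find a root in the right half-plane for every $(k,h)$.

- If $k\ge2$, then $1+kG(0)<0$, since $G(0)=-1+O(b^{-4})$. There is no pole on $[0,\infty)$, so there is a positive real root.
- If $k\le2$ and $h\ge1$, then $|kG(s)e^{-hs}|\le10e^{-5}<1$ on the circle $|s-10-j\Omega_c|=5$. By Rouché's theorem, this circle encloses a root.
- If $k\le2$ and $h\le1$, then some $m_i(h,g)<-\lambda/8$, by Lemma 4.2(b) and (c). Lemma 4.3 gives a root with positive real part.

Suppose that (15) is solvable. Take $h$ from Lemma 4.2(a) and $g=h$. A root with $\Re(s)\ge0$ would have $|G(s)|\ge1/2$. It would therefore lie within $60\varepsilon$ of a pole of $G_{0,5}$, or within $160$ of $10\pm j\Omega_c$.

Lemma 4.3 excludes the first possibility. In the second, write $s=w\pm j\Omega_c$ with $w=O(1)$. Since $\Omega_ch\in2\pi\mathbb Z$, we have $e^{g-hs}=1+O(b^{-4})$. The characteristic equation becomes $w+10=O(b^{-4})$, which contradicts $\Re(s)\ge0$. So the loop is stable. ∎

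### 4.3 Approximation of the Optimal Decay Rate

We freeze the gain in (2) on short delay intervals and apply Theorem 4.1 on each. Corollary 3.5 allows the lengths of these intervals to grow geometrically away from $Z$, so only few are needed. Below, $\delta$, $\sigma_1$ and $g_0$ are as in that corollary, and $c_1>0$ is a small constant depending only on $n$.

**Algorithm 4.6.**

1. Compute $h_{\max}$ by Corollary 3.2.
2. Bisect $(0,h_{\max})$ recursively until each interval $J$, with midpoint $h_J$, satisfies
$$|J|\le\max\{c_1\eta\,\tilde d_J,\ g_0/\delta\}.$$
Here $\tilde d_J$ is a rational number with $d(h_J)-g_0/\delta\le\tilde d_J\le d(h_J)$.
3. For each final interval $J$, choose a rational $k_J>0$ with $|\ln k_J+\sigma_1h_J|\le\delta|J|/2$. Apply Theorem 4.1 to the plant $k_JG(s+\sigma_1)$ on $J$.
4. Return any stabilizing delay found in step 3. If there is none, report failure.

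**Theorem 4.7.** *Fix $n$. Given a plant as in Section 2 and rational numbers $\sigma_0<0$ and $\eta\in(0,1/2]$, Algorithm 4.6 runs in time $\eta^{-1}\mathrm{poly}(L)$. A returned delay satisfies $\alpha(h)<(1-\eta)\sigma_0$. If the algorithm reports failure, no $h>0$ satisfies $\alpha(h)<\sigma_0$.*

*Proof.* Let $J$ be a final interval and $h\in J$. If $|J|\le c_1\eta\,d(h_J)$ and $c_1$ is small, then (7) gives $\operatorname{dist}(h,Z)\ge\operatorname{dist}(h_J,Z)/2$, and hence $d(h_J)\le Cd(h)$. So for small $c_1$, either alternative in step 2 implies $\delta|J|\le\hat g(h)$.

Put $g_J(h)=\ln k_J+\sigma_1h$. Then $|g_J(h)|\le\delta|J|\le\hat g(h)$. By (2), the loop in step 3 is stable exactly when $\alpha(h,g_J(h))<\sigma_1$.

If $h$ is returned, Corollary 3.5 gives $\alpha(h)<\sigma_1+\eta\delta/2=(1-\eta)\sigma_0$.

Conversely, suppose that $\alpha(h)<\sigma_0$. Then $h<h_{\max}$, and by continuity we may assume that $h$ is not a division point. So $h$ lies in some $J$. Corollary 3.5 gives $\alpha(h,g_J(h))<\sigma_1$, and step 3 finds a delay.

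An interval of length $\ell$ is bisected only if $\ell>g_0/\delta$ and $\tilde d_J<\ell/(c_1\eta)$. By (7), its midpoint then lies within $C\ell/\eta$ of $Z$. Thus at most $C/\eta$ intervals are bisected at each level, and there are polynomially many levels.

For $h_J\notin Z_0$, the solutions of $R(s)=h_J$ are algebraic of bounded degree and height $2^{\rm poly}$, and their real parts are non-zero. Hence $\tilde d_J$ is computable in polynomial time. Since $\delta h_{\max}\le\mathrm{poly}$, the number $k_J$ needs only polynomially many bits. Each call of Theorem 4.1 therefore takes polynomial time. ∎

**Corollary 4.8.** *Fix $n$. Given a plant as in Section 2 and a rational $\eta\in(0,1/2]$, one can decide whether $\beta^*>0$ and, if so, find a delay with $-\alpha(h)\ge(1-\eta)\beta^*$, in time $\eta^{-1}\mathrm{poly}(L)$.*

*Proof.* Theorem 4.1 decides whether $\beta^*>0$. Assume this, and take $\rho_0\le2^{\rm poly}$ as in Lemma 3.1. We first show that $2^{-\rm poly}\le\beta^*\le2^{\rm poly}$.

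For $h\le1/\rho_0$, Rouché's theorem gives $n$ roots in $|s|<\rho_0$, so $\alpha(h)>-\rho_0$. For $h>1/\rho_0$ and a positive integer $\delta$, Corollary 3.2(b) shows that $\alpha(h)<-\delta$ implies $\delta\le\rho_0\,\mathrm{poly}(L+\log\delta)$. This proves the upper bound.

For the lower bound, take the delay $h\le2^{\rm poly}$ returned by Theorem 4.1. Each $\psi_i(h)$ is at least $2^{-\rm poly}$ away from $\mathbb Z$, so $|f|\ge2^{-\rm poly}$ at $0$ and at $\pm j\omega_i$. All roots with $\Re(s)\ge-1/h$ lie in $|s|\le\rho_0$, and $|\partial f/\partial s|\le2^{\rm poly}$ on this part of the disc. The lower bound on $|f|$ therefore persists within $2^{-\rm poly}$ of those points. Elsewhere on the imaginary axis in the disc,
$$|f|\ge\frac{|E|}{|N|+|D|}\ge2^{-\rm poly}.$$
The derivative bound now gives $\alpha(h)\le-2^{-\rm poly}$.

Run Algorithm 4.6 with tolerance $\eta/2$ and $\sigma_0=-\delta$. By these bounds it succeeds at some $\delta_{\min}=2^{-\rm poly}$ and fails at some $\delta_{\max}=2^{\rm poly}$. Polynomially many bisection steps give values $\delta<\delta'\le(1+\eta/2)\delta$ with success at $\delta$ and failure at $\delta'$. Then $\beta^*\le\delta'$, and the delay returned for $\delta$ satisfies $-\alpha(h)>(1-\eta/2)\delta\ge(1-\eta)\beta^*$. ∎

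**Remark.** By (18), an algorithm with the guarantee of Theorem 4.7 decides (15) when $\eta=b^{-18}$. So at order seven the running time cannot be polynomial in $L$ and $\log(1/\eta)$ unless P = NP. The reduction uses exponentially large frequencies and an exponentially small margin. Theorem 4.7 shows that instances of fixed order with an inverse polynomial relative margin are solvable in polynomial time.

## 5. Examples

The plant $G(s)=1/(s^3+s^2+2s+1)$ is one of the benchmarks in Gumussoy (2012). Here
$$(\omega_1,\theta_1,\mathcal{CD}_1)=(1,\pi/2,-1),\qquad(\omega_2,\theta_2,\mathcal{CD}_2)=(\sqrt2,0,1),\qquad\nu=0.$$
Equation (14) gives $k_1=k_2=k$, and the integer program of Theorem 4.1 reduces to
$$k\ge0,\qquad\tfrac12+2k<\sqrt2\,(k+1).$$
Its solutions $k=0,1$ give the known stable intervals $(\pi/2,\sqrt2\pi)$ and $(5\pi/2,2\sqrt2\pi)$.

The second example shows that the delay intervals cannot be listed in polynomial time. For a positive integer $m$, take $\sigma_0=-1$ and
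$$G(s)=\frac{s+1}{(s+1)^2+m(m+1)}.$$
For $g=0$, the plant (2) has crossing frequencies $w(h)\mp e^h/2$, where $w(h)=\sqrt{m(m+1)+e^{2h}/4}$. Its phases are $\theta_{1,2}=\mp\pi/2$, and $\nu=2$. By Lemma 3.1, $\alpha(h)<-1$ exactly when
$$|h\,w(h)-2\pi k|<\frac{\pi-he^h}2$$
for some integer $k$. The right-hand side lies in $(0,\pi/2)$ for $0<h\le1$. So every integer $0\le k\le m/(2\pi)$ gives a separate interval, while $L=O(\log m)$. Algorithm 4.6 finds a delay with $\alpha(h)<-(1-\eta)$ in time polynomial in $\log m$ for each fixed $\eta$.

## 6. Concluding Remarks

For strictly proper SISO dead-time systems of fixed order with rational data, the position of the stability boundary changes the complexity of choosing the delay, unless P = NP. On the imaginary axis the problem is a linear integer program of fixed dimension. On a line to its left, a plant of order seven can express a quadratic congruence. The optimal decay rate can nevertheless be approximated efficiently, because the roots of a stable loop are very sensitive to the gain only near a bounded number of delays.

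Several questions remain. We do not know the least order at which the problem is NP-hard, and we have not shown that the exact problem for $\sigma_0<0$ belongs to NP. Bi-proper plants and systems with commensurate delays are not covered. The algorithms have not been implemented, and their worst-case constants, especially those from Baker's theorem, are large.
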